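\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\tth}{\tilde{\boldsymbol{\theta}}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bnorm}[1]{\bigl\lVert #1\bigr\rVert}

\title{How to Remove Memory from an Optimization Algorithm\\
by Differentiating Once}
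\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers with momentum compute each step from all earlier iterates.
Cattaneo and Shigida proved that, when this memory fades quickly enough, it can
be traded for an explicit correction term, at the cost of an error $O(h^3)$ per
step and $O(h^2)$ over a finite horizon, where $h$ is the learning rate. Their
proof composes two expansions, one of the update rule and one of the past
iterates. We give a proof that uses neither. A single application of the chain
rule writes the effect of memory exactly as the correction term with slightly
displaced factors, and two Lipschitz estimates bound the displacement. The
argument works under the original assumption, covers every $h>0$, and gives
explicit constants.
\end{abstract}

\section{Introduction}

Gradient descent (GD) with momentum, AdamW and Lion all keep running averages
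of past gradients. Once these averages are written out, each method takes the
form
\begin{equation}\label{eq:original}
  \bth^{(n+1)}=\bth^{(n)}-h\bF^{(n)}(\bth^{(n)},\ldots,\bth^{(0)}),
\end{equation}
with parameters $\bth^{(n)}\in\mathbb{R}^d$ and learning rate $h>0$. The
dependence on $\bth^{(n-1)},\ldots,\bth^{(0)}$ is called \emph{memory}.

\begin{example}[Heavy-ball method; \citet{polyak}]\label{ex:hb}
For a loss $\loss$ and $\beta\in[0,1)$, take
$\bF^{(n)}(\bth^{(n)},\ldots,\bth^{(0)})
=\sum_{k=0}^n\beta^k\nabla\loss(\bth^{(n-k)})$.
\end{example}

\citet{memory} approximate \eqref{eq:original} by the memoryless iteration
\begin{equation}\label{eq:memoryless}
  \tth^{(n+1)}=\tth^{(n)}
  -h\bigl[\bF^{(n)}(\tth^{(n)})+\bM^{(n)}(\tth^{(n)})\bigr],
  \qquad \tth^{(0)}=\bth^{(0)}.
\end{equation}
Here $\bF^{(n)}(\bth)$ stands for $\bF^{(n)}(\bth,\ldots,\bth)$, and the
correction is
\begin{equation}\label{eq:correction}
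  \bM^{(n)}(\bth)=h\sum_{1\le j\le k\le n}
  \partial_k\bF^{(n)}(\bth)\,\bF^{(n-j)}(\bth),
\end{equation}
where $\partial_k$ is the Jacobian with respect to the iterate that is $k$
steps old. (Their summation index $s$ is our $n-j$.) Their main result
\citep[Theorem~3.2 and Corollary~3.3]{memory} says that $\tth^{(n)}$ satisfies
\eqref{eq:original} up to $O(h^3)$ and stays within $O(h^2)$ of $\bth^{(n)}$
for $O(1/h)$ steps. It underlies their comparison of the implicit biases of
AdamW and Lion.

This article gives a simpler proof of that result. The original argument
applies the second-order Taylor formula to $\bF^{(n)}$ in all past iterates,
expands the iterate of age $k$ with a remainder $O(k^2h^2)$, and substitutes
one expansion into the other. We instead deform the constant history linearly
into the actual one. The derivative of $\bF^{(n)}$ along this deformation is
already the sum \eqref{eq:correction}, term for term, with both factors
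slightly displaced. It only remains to bound a difference of two products. For
the global bound, one scalar recursion replaces the original simultaneous
induction on the error and its increments.

Section~\ref{sec:intuition} shows the idea on Example~\ref{ex:hb}.
Section~\ref{sec:general} derives the exact error formula and states the
bounds, whose proofs are completed in Appendices~\ref{app:local}
and~\ref{app:global}. Section~\ref{sec:further} records two by-products that
the proofs do not use, and Section~\ref{sec:limitations} discusses limitations.
Earlier work is reviewed in Appendix~\ref{app:literature}.

\subsection{Notation}

Throughout, $\norm{\cdot}$ is the $\ell_\infty$ norm of a vector or the induced
norm of a matrix (its largest absolute row sum). A \emph{history} is a tuple
$Z=(\bz_0,\ldots,\bz_n)$ indexed by age, so $\bz_0$ is the current point. A
function of a history, when given a single argument $\bth$, is evaluated at
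$(\bth,\ldots,\bth)$. Empty sums are zero.

\section{Building Intuition: An Exact Formula for GD with Momentum}
\label{sec:intuition}

This section is informal. In Example~\ref{ex:hb}, let
$\bu^{(s)}=(\bth^{(s)}-\bth^{(s+1)})/h$, and let $H_k$ be the average of
$\nabla^2\loss$ over the segment from $\bth^{(n)}$ to $\bth^{(n-k)}$. Then
$\nabla\loss(\bth^{(n-k)})-\nabla\loss(\bth^{(n)})
=hH_k\sum_{j=1}^k\bu^{(n-j)}$, so that, with no remainder,
\[
  \bu^{(n)}=\sum_{k=0}^n\beta^k\nabla\loss(\bth^{(n)})
  +h\sum_{1\le j\le k\le n}\beta^kH_k\,\bu^{(n-j)}.
\]
All the memory is now in a sum that carries a factor $h$, and so the crudest
approximations suffice inside it. For large $n$, put
$H_k\approx\nabla^2\loss$ and $\bu^{(n-j)}\approx\nabla\loss/(1-\beta)$, both
at $\bth^{(n)}$. Since $\sum_kk\beta^k=\beta/(1-\beta)^2$, the last term
becomes $h\beta(1-\beta)^{-3}\nabla^2\loss\,\nabla\loss$, the heavy-ball
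correction of \citep{memory}.

\section{General Theory: The Correction as a Derivative}\label{sec:general}

We work under the hypothesis of \citep[Assumption~3.1]{memory}.

\begin{assumption}[Memory decay]\label{ass:decay}
The set $\D\subseteq\mathbb{R}^d$ is open and convex, and each
$\bF^{(n)}\colon\D^{n+1}\to\mathbb{R}^d$ is of class $C^2$. There are constants
$\gamma_{-1},\gamma_k,\gamma_{k,l}$, independent of $n$, such that for all ages
$0\le k,l\le n$ and all coordinates $r,i,i'$,
\[
  |F^{(n)}_r|\le\gamma_{-1},\qquad
  \biggl|\frac{\partial F^{(n)}_r}{\partial z_{k,i}}\biggr|\le\gamma_k,\qquad
  \biggl|\frac{\partial^2F^{(n)}_r}{\partial z_{k,i}\,\partial z_{l,i'}}\biggr|
  \le\gamma_{k,l},
\]
and the series $\sum_{k\ge1}k^2\gamma_k$ and $\sum_{k,l\ge1}kl\,\gamma_{k,l}$
converge.
\end{assumption}

Put $a_k=d\gamma_k$ and $b_{k,l}=d^2\gamma_{k,l}$, and define the finite
constants
\[
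  G=\gamma_{-1},\qquad A=a_0+\sum_{k\ge1}k^2a_k,\qquad
  B=\sum_{k,l\ge1}kl\,b_{k,l}.
\]
Each of $\sum_ka_k$, $\sum_kka_k$ and $\sum_kk^2a_k$ is at most $A$. We have
$\norm{\bF^{(n)}}\le G$ and $\norm{\partial_k\bF^{(n)}}\le a_k$. Because $\D$
is convex, the derivative bounds are also Lipschitz bounds:
\begin{align}
  \bnorm{\bF^{(n)}(Z)-\bF^{(n)}(Z')}
  &\le\textstyle\sum_{l=0}^na_l\norm{\bz_l-\bz'_l},\label{eq:lip1}\\
  \bnorm{\partial_k\bF^{(n)}(Z)-\partial_k\bF^{(n)}(Z')}
  &\le\textstyle\sum_{l=0}^nb_{k,l}\norm{\bz_l-\bz'_l}.\label{eq:lip2}
\end{align}

\subsection{Deriving the Exact Error}\label{sec:identity}

Take any points $\bx^{(0)},\ldots,\bx^{(n)}\in\D$. Write $\bx=\bx^{(n)}$,
$\bu^{(s)}=(\bx^{(s)}-\bx^{(s+1)})/h$ for $s<n$, and
\[
  Z_t=(1-t)\,(\bx,\ldots,\bx)+t\,(\bx^{(n)},\ldots,\bx^{(0)})\in\D^{n+1},
  \qquad 0\le t\le1.
\]
The entry of age $k$ has $t$-derivative
$\bx^{(n-k)}-\bx=h\sum_{j=1}^k\bu^{(n-j)}$, so the chain rule gives
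\[
  \frac{d}{dt}\bF^{(n)}(Z_t)
  =h\sum_{1\le j\le k\le n}\partial_k\bF^{(n)}(Z_t)\,\bu^{(n-j)}.
\]
Integrate over $t$ and subtract \eqref{eq:correction}. The error
$\bE:=\bF^{(n)}(\bx^{(n)},\ldots,\bx^{(0)})-\bF^{(n)}(\bx)-\bM^{(n)}(\bx)$ is
then exactly
\begin{equation}\label{eq:identity}
  \boxed{\;\bE=h\int_0^1\sum_{1\le j\le k\le n}
  \Bigl[\partial_k\bF^{(n)}(Z_t)\,\bu^{(n-j)}
  -\partial_k\bF^{(n)}(Z_0)\,\bF^{(n-j)}(\bx)\Bigr]\,dt.\;}
\end{equation}

\subsection{Approximation Bound}

As in \citep{memory}, iterates are understood to lie in $\D$, since the
recursions are undefined otherwise. This is automatic for $\D=\mathbb{R}^d$. If
a trajectory does leave $\D$, the bounds below hold for as long as their
left-hand sides are defined.

\begin{theorem}[One-step error]\label{thm:local}
Let Assumption~\ref{ass:decay} hold and set $C=3GA^2+G^2B$. For every $h>0$
and $n\ge0$, the sequence defined by \eqref{eq:memoryless} and
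\eqref{eq:correction} satisfies
\[
  \bnorm{\tth^{(n+1)}-\tth^{(n)}+h\bF^{(n)}(\tth^{(n)},\ldots,\tth^{(0)})}
  \le Ch^3.
\]
\end{theorem}

Appendix~\ref{app:local} proves this by comparing the factors in
\eqref{eq:identity}. Accumulating the one-step errors, as we do in
Appendix~\ref{app:global}, bounds the distance between the two trajectories.

\begin{corollary}[Error over a finite horizon]\label{cor:global}
Under Assumption~\ref{ass:decay}, for every $h>0$ and $T\ge0$, the sequences
\eqref{eq:original} and \eqref{eq:memoryless} satisfy
\[
  \max_{0\le n\le\lfloor T/h\rfloor}\bnorm{\bth^{(n)}-\tth^{(n)}}
  \le CTe^{AT}h^2.
\]
\end{corollary}

\section{Further Implications}\label{sec:further}

\subsection{The Original Trajectory}

The bound $\norm{\bE}\le Ch^2$ in Appendix~\ref{app:local} uses only one
property of the points $\bx^{(s)}$, namely inequality \eqref{eq:velocity}. The
original iterates have this property too: their steps have norm at most $hG$,
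so \eqref{eq:lip1} gives
$\norm{\bF^{(s)}(\bth^{(s)},\ldots,\bth^{(0)})-\bF^{(s)}(\bth^{(s)})}
\le hG\sum_lla_l\le hGA$. Hence
\[
  \bnorm{\bth^{(n+1)}-\bth^{(n)}
  +h\bigl[\bF^{(n)}(\bth^{(n)})+\bM^{(n)}(\bth^{(n)})\bigr]}\le Ch^3.
\]
Thus the same argument also covers the calculation in
\citep[Section~3.1]{memory}: each trajectory solves the other's recursion up to
$Ch^3$.

\subsection{Both Series Are Needed}

The proof makes one estimate for each series in Assumption~\ref{ass:decay}, and
\eqref{eq:identity} shows that neither convergence condition can be dropped.
Let $\D=\mathbb{R}$, $\theta^{(0)}=0$ and $F^{(s)}(0)=1$ for all $s$. Fix $n$,
take $x^{(s)}=\tilde\theta^{(s)}$ and let $h\to0$. Then $x^{(s)}\to0$,
$(x^{(n-j)}-x)/h\to j$ and
$M^{(s)}(x^{(s)})/h\to\sum_ll\,\partial_lF^{(s)}(0)$, so \eqref{eq:identity}
yields
\[
  \frac{E}{h^2}\to
  \sum_{1\le j\le k\le n}\partial_kF^{(n)}(0)
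  \sum_{l=0}^{n-j}(j+l)\,\partial_lF^{(n-j)}(0)
  +\frac12\sum_{k,l=1}^nkl\,\partial_k\partial_lF^{(n)}(0).
\]
The family $F^{(n)}=1+\sin\bigl(\sum_{k=0}^n(k+1)^{-3}z_k\bigr)$ meets every
requirement of Assumption~\ref{ass:decay} except convergence of the first
series. For it, all terms above are nonnegative, and those with $l=0$ add up to
$\frac12\sum_{k=1}^nk/(k+1)^2$. The family
$F^{(n)}=1+\sum_{k=1}^nk^{-5}(1-\cos kz_k)$ meets every requirement except
convergence of the second series, and its limit is $\frac12\sum_{k=1}^n1/k$.
Both limits are unbounded in $n$, so in neither case does the conclusion of
Theorem~\ref{thm:local} hold with a finite constant.

\section{Limitations and Future Directions}\label{sec:limitations}

Our contribution is the proof. The correction term and the orders of
approximation are those of \citep{memory}, whose argument is also elementary.
We have not optimized the constants. They deteriorate as momentum parameters
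approach one, and the global bound grows exponentially in $T$.

The proof uses second derivatives only through \eqref{eq:lip2}. It therefore
applies unchanged, in any norm, to uniformly bounded $C^1$ updates satisfying
\eqref{eq:lip1} and \eqref{eq:lip2} with $A,B<\infty$. Discontinuous updates,
such as Lion with the exact sign function, still have to be smoothed. A natural
next step is to iterate the exact formula in order to reach higher orders for
general memory.

\appendix

\section{Related Literature}\label{app:literature}

The closest work is \citet[Appendices~F and~G]{memory}, which contains the only
earlier proof of the general statement that we know of. We keep three of its
ingredients, all reproved here: telescoping over past steps, the $O(kh)$ bound
on the distance to the iterate of age $k$, and the Lipschitz continuity of
$\bth\mapsto\bF^{(s)}(\bth)$. The difference is that \eqref{eq:identity} takes
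the place of both expansions and of their composition. The same authors apply
the result to mini-batch Adam in \citep{noise}, citing \citep{memory} for its
proof, and extend the expansions to every order for the heavy-ball method in
\citep{fine}. Earlier approximations of particular optimizers by differential
equations include \citet{kovachki}, \citet{ghosh} and \citet{adam}. The
simultaneous induction used in \citep{memory} follows the last two.

Our tools are classical. Writing an increment as an averaged Jacobian times a
displacement is Hadamard's lemma. Writing a delayed state as the current state
minus its accumulated velocity is the model transformation used for time-delay
systems; see \citet{fridman}. Appendix~\ref{app:global} is the usual discrete
Gr\"onwall argument, applied to a running maximum. Memory is also removed, in
other settings, by \citet{hairer} for multistep methods and by \citet{chicone}
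for equations with small delays.

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Take $\bx^{(s)}=\tth^{(s)}$ in Section~\ref{sec:identity}. By
\eqref{eq:memoryless}, the vector in the theorem is $h\bE$, so we must show
that $\norm{\bE}\le Ch^2$. By \eqref{eq:correction},
$\norm{\bM^{(s)}}\le hG\sum_kka_k\le hGA$ on $\D$ for every $s$. If $hA>1$,
the definition of $\bE$ already gives $\norm{\bE}\le2G+hGA\le3GA^2h^2$.

Let $hA\le1$. By \eqref{eq:memoryless},
\begin{equation}\label{eq:velocity}
  \bnorm{\bu^{(s)}-\bF^{(s)}(\bx^{(s)})}\le hGA,\qquad 0\le s<n.
\end{equation}
Hence $\norm{\bu^{(s)}}\le2G$, and $\norm{\bx^{(n-l)}-\bx}\le2Glh$ for
$0\le l\le n$. For $1\le j\le k\le n$, the bounds \eqref{eq:velocity},
\eqref{eq:lip1} and \eqref{eq:lip2} show that the corresponding factors in
\eqref{eq:identity} differ by
\begin{align*}
  \bnorm{\bu^{(n-j)}-\bF^{(n-j)}(\bx)}&\le hGA+A\cdot2Gjh\le3GAkh,\\
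  \bnorm{\partial_k\bF^{(n)}(Z_t)-\partial_k\bF^{(n)}(Z_0)}
  &\le2tGh\textstyle\sum_{l=1}^nl\,b_{k,l}.
\end{align*}
Apply $\norm{P\bu-Q\bv}\le\norm{P}\norm{\bu-\bv}+\norm{P-Q}\norm{\bv}$ to each
term of \eqref{eq:identity}. There are $k$ values of $j$ for each $k$, and
$\int_0^12t\,dt=1$, so
\[
  \norm{\bE}\le h^2\sum_{k=1}^nk\Bigl(3GA\,ka_k+G^2\sum_{l=1}^nl\,b_{k,l}\Bigr)
  \le(3GA^2+G^2B)\,h^2.\tag*{$\square$}
\]

\section{Proof of Corollary~\ref{cor:global}}\label{app:global}

Let $\delta_n=\max_{s\le n}\norm{\bth^{(s)}-\tth^{(s)}}$, so that $\delta_0=0$.
By \eqref{eq:lip1}, the values of $\bF^{(n)}$ on the two histories differ by at
most $A\delta_n$. Therefore \eqref{eq:original} and Theorem~\ref{thm:local}
give $\delta_{n+1}\le(1+hA)\delta_n+Ch^3$. For $nh\le T$ it follows that
\[
  \delta_n\le nCh^3(1+hA)^n\le CTe^{AT}h^2.\tag*{$\square$}
\]

\end{document}
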